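# Douglas-Rachford Splitting Can Fail from Almost Every Initial Point on a Rank Constrained Problem with an Exact Convex Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-convex Douglas-Rachford splitting is known to converge locally on rank constrained problems if a dual solution has a gap in its singular values. We show that this gap cannot be replaced by exactness of the optimal convex relaxation. We construct a structured rank-one approximation problem whose relaxation has a unique solution, of rank one. For every fixed step size and every fixed averaging parameter in $(0,2)$, the non-convex method converges to this solution only from a set of initial points of measure zero. In contrast, structured low-rank approximation needs no gap if the relaxation has a rank-$r$ solution at which the structure meets the rank-$r$ matrices cleanly. Square Hankel matrices always meet them cleanly.

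## 1 INTRODUCTION

Douglas-Rachford splitting [4, 5] minimizes a sum $f_1+f_2$ by means of the proximal mappings of its two terms. Since a rank constraint is enforced by a truncated singular value decomposition (SVD), the method is readily applied to the structured low-rank approximation problem

$$\underset{M}{\text{minimize}}\ \ \tfrac12\|H-M\|^2\quad\text{subject to}\quad \operatorname{rank}(M)\le r,\quad M\in\mathcal S, \tag{1}$$

where

- $\mathcal S\subset\mathbb R^{n\times n}$ is a linear subspace and $H\in\mathcal S$,
- $\|\cdot\|$ is the Frobenius norm and $1\le r<n$.

With $\chi$ denoting indicator functions, the two terms are

$$f_1(M):=\tfrac12\|M\|^2+\chi_{\operatorname{rank}\le r}(M),\qquad f_2(M):=-\langle H,M\rangle+\chi_{\mathcal S}(M).$$

Replacing $f_1$ by its convex envelope gives the optimal convex relaxation of [2, 3].

Grussler and Giselsson [1] prove that the non-convex and the convex iterations agree locally if a dual solution satisfies $\sigma_r(D^\star)>\sigma_{r+1}(D^\star)$. This gives local convergence for every step size. The gap implies that all solutions of the relaxation solve (1), and the introduction of [1] announces local convergence under this weaker property. The present paper asks whether the weaker property suffices.

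Similar gaps underlie the local guarantees for other methods with truncated SVDs [6, 7]. Without a gap, the exact convex steps may have too high a rank close to a solution (see [6, Lemma 4] and [8]), but this does not mean that the truncated method fails. Other convergence results rely on transversality [9], a smooth term [10] or second-order sufficiency [11]. On the negative side, Bauschke and Noll [12] obtain unstable Douglas-Rachford fixed points for a cylinder and a double spiral, and [13] constructs a rotating ADMM orbit from one initial point for all large penalties. We know of no earlier example with an exact relaxation in which almost all initial points fail for all parameters.

We give such an example with $n=13$, $r=1$ and ten linear constraints. The convex method solves it from every initial point, whereas the non-convex method solves it from almost none, however its two parameters are fixed. Arbitrarily small changes of $H$ restore the gap. Thus the guarantee of [1] does not even extend to the boundary of the set of data that it covers.

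We also show that this failure requires a singular structure. Suppose that $\mathcal S$ meets the rank-$r$ matrices cleanly at a rank-$r$ solution of the relaxation. Then local convergence holds without a gap, even if the relaxation also has solutions of higher rank. For such structures, this gives a local explanation of a numerical observation in [1].

## 2 Background

The singular values of $Z$ are $\sigma_1\ge\dots\ge\sigma_n$, and $\operatorname{svd}_r(Z)$ is the set of its best approximations of rank at most $r$. The orthogonal projections onto $\mathcal S$ and $\mathcal S^\perp$ are $P$ and $Q$. A *null set* is a set of Lebesgue measure zero. The letters $c,C$ denote positive constants. Like the constants in $O(\cdot)$, they may depend on the parameters of the algorithm.

### 2.1 Optimal Convex Relaxation

By [2, 3], the convex envelope of $f_1$ is $\frac12\|\cdot\|_{r*}^2$, where $\|\cdot\|_{r*}$ is the norm dual to $(\sum_{i\le r}\sigma_i^2)^{1/2}$. For $r=1$ this is the nuclear norm. The relaxation and its dual are

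$$\min_{M\in\mathcal S}\ \tfrac12\|M\|_{r*}^2-\langle H,M\rangle,\qquad\qquad \min_{PD=H}\ \tfrac12\sum_{i\le r}\sigma_i^2(D). \tag{2}$$

A solution $M^\star$ of the relaxation with rank at most $r$ solves (1). By Fenchel duality it then minimizes $f_1-\langle D^\star,\cdot\rangle$ for each dual solution $D^\star$, that is, $M^\star\in\operatorname{svd}_r(D^\star)$.

### 2.2 Douglas-Rachford Splitting

For a step size $\gamma>0$ and an averaging parameter $0<\rho<2$, the non-convex iteration reads (see [1])

$$X_k\in\frac{\operatorname{svd}_r(Z_k)}{1+\gamma},\qquad Y_k=P(2X_k-Z_k)+\gamma H,\qquad Z_{k+1}=Z_k+\rho(Y_k-X_k). \tag{3}$$

On $\Omega:=\{Z:\sigma_r(Z)>\sigma_{r+1}(Z)\}$ it defines analytic maps $X$, $Y$, $V:=Y-X$ and $T(Z):=Z+\rho V(Z)$.

Let $Z=\sum\sigma_ia_ib_i^T\in\Omega$ be an SVD. The derivative $J:=X'(Z)$ is symmetric (see [14]), with eigenvalues

$$\begin{cases}1/(1+\gamma)&\text{on } a_ib_j^T,\quad i,j\le r,\\[2pt] \dfrac{\sigma_i}{(1+\gamma)(\sigma_i\mp\sigma_j)}&\text{on } a_ib_j^T\pm a_jb_i^T,\quad i\le r<j,\\[2pt] 0&\text{on } a_ib_j^T,\quad i,j>r.\end{cases} \tag{4}$$

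Its range is the tangent space of the rank-$r$ matrices at $X(Z)$. Further,

$$T'(Z)=(1-\tfrac\rho2)I+\tfrac\rho2(2P-I)(2J-I). \tag{5}$$

**Lemma 1.** *Let $M^\star$ and $D^\star$ solve (2) with $\operatorname{rank}(M^\star)=r$. Then $Z^\star:=M^\star+\gamma D^\star\in\Omega$ is a fixed point of $T$ with $X(Z^\star)=M^\star$. With $J=X'(Z^\star)$, let*

$$E_1:=\mathcal S\cap\ker(I-J),\qquad E_2:=\mathcal S^\perp\cap\ker J,\qquad E:=E_1\oplus E_2 .$$

*Then $T'(Z^\star)$ is the identity on $E$ and maps $E^\perp$ into itself with norm less than one.*

In this situation the center manifold theorem [15, 16] provides a graph $\mathcal W$ over a ball in $E$, of any prescribed finite smoothness. It is tangent to $E$ at $Z^\star$, is locally invariant under $T$ and contains all nearby fixed points. If $T$ commutes with a compact group of orthogonal maps that fix $Z^\star$, then $\mathcal W$ can be chosen invariant under the group.

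## 3 Theoretical Results

This section states the counterexample and the complementary convergence result. All proofs are in the appendix.

Write the vectors of $\mathbb R^{13}$ as

$$\xi=(\xi_0,u,w,v,s,t)\in\mathbb R\times\mathbb C\times\mathbb R^2\times\mathbb C^2\times\mathbb R^2\times\mathbb R^2 ,$$

and consider the quadratic forms

$$q(\xi):=u^2+\tfrac i2(v_1^2-v_2^2), \tag{6}$$

$$\begin{gathered}\xi_0v_1-uw_1,\qquad \xi_0v_2-uw_2,\qquad \xi_0s_1-|w|^2,\qquad \xi_0s_2-s_1^2,\\ \xi_0t_1-|u|^2+s_1s_2,\qquad \xi_0t_2-s_2^2-|v|^2 .\end{gathered} \tag{7}$$

Taking real and imaginary parts, (6) gives two real forms and (7) gives eight. Let $\mathcal S\subset\mathbb R^{13\times13}$ be the orthogonal complement of their ten symmetric matrices. With $e_0$ the first unit vector, put

$$r:=1,\qquad D^\star:=\operatorname{diag}(I_{11},0,0),\qquad H:=PD^\star,\qquad M^\star:=e_0e_0^T. \tag{8}$$

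**Theorem 1.** *For the data (6)–(8), the following hold.*

1. *$M^\star$ is the unique solution of the relaxation and of (1), and $D^\star$ is a dual solution.*
2. *For every $\gamma>0$ and $0<\rho<2$, the points $Z_0\in\mathbb R^{13\times13}$ from which some run of (3) satisfies $X_k\to M^\star$ form a null set.*
3. *For every $\delta>0$, the problem with $H+\delta M^\star$ in place of $H$ has a dual solution with $\sigma_1-\sigma_2=\delta$.*

The idea behind the construction is as follows. On matrices $\xi\xi^T$ with $\xi_0=1$, the constraints (7) turn $q$ into $u^2(1+\frac i2(w_1^2-w_2^2))$ and $t_1$ into $|u|^2-|w|^6$. The cost penalizes $t_1$, which keeps $u$ away from zero as long as $w\ne0$. The multiplier of the constraint $q=0$ responds by making $u$ rotate. The phase of $q$ then converts one sense of rotation into growth of $|w_1|$, and the other into growth of $|w_2|$.

This mechanism depends on the constraint $q=0$ being degenerate. Let $\mathcal T$ be the tangent space of the rank-$r$ matrices at $M\in\mathcal S$. We call $\mathcal S$ *clean* at $M$ if its rank-$r$ elements form an analytic manifold near $M$ whose tangent space at $M$ is $\mathcal S\cap\mathcal T$. This condition is weaker than transversality and is known from alternating projections [17].

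**Theorem 2.** *For any problem (1), let $M^\star$ and $D^\star$ solve (2). Assume that $\operatorname{rank}(M^\star)=r$ and that $\mathcal S$ is clean at $M^\star$. Let $\gamma>0$ and $0<\rho<2$. Then for all $Z_0$ in a neighbourhood of $M^\star+\gamma D^\star$, the sequence $Z_k$ converges, and $X_k$ and $Y_k$ converge to a global solution of (1).*

## 4 Convergence Analysis

In this section and the next, the data are (6)–(8) and $\gamma,\rho$ are fixed.

### Fixed Points and Symmetries

For $y\in\mathbb C$, let $\Gamma(y)$ be the symmetric matrix of the form $\operatorname{Re}(\bar yq)$. It is orthogonal to the matrices of (7), and $\|\Gamma(y)\|^2=3|y|^2$. The matrix

$$Z^y:=M^\star+\gamma D^\star-\Gamma(y)$$

has the eigenvalues $1+\gamma$ on $e_0$, $\gamma\pm|y|$ on the $u$-block, $\gamma\pm|y|/2$ on the $v$-block, and otherwise $\gamma$ or $0$. For $|y|<1$ it is therefore a fixed point with $X(Z^y)=M^\star$. The choice $y=0$ gives $Z^\star$.

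By (4), the space $E$ has dimension six:

$$E_1=\{e_0\zeta^T+\zeta e_0^T:\ \zeta=(0,u,w,0,0,0)\},\qquad E_2=\Gamma(\mathbb C).$$

For small $y$, it is spanned by common eigenvectors of $X'(Z^y)$ and $P$. Hence $E$ and $E^\perp$ are invariant under $T'(Z^y)$, whose eigenvalues on $E$ are

$$1,\ 1,\ 1,\ 1,\qquad 1-\rho+\frac{\rho}{1-|y|},\qquad 1-\rho+\frac{\rho}{1+|y|}. \tag{9}$$

For $y\ne0$, the expanding eigenvalue belongs to $F_y:=(e_0e^T+ee_0^T)/\sqrt2\in\mathcal S$. Here $e$ is a unit vector in the $u$-block with $Z^ye=(\gamma+|y|)e$.

The map $T$ commutes with transposition, and with conjugation by each of the orthogonal maps

$$(u,v)\mapsto e^{i\varphi}(u,v),\qquad (w_j,v_j)\mapsto-(w_j,v_j),\qquad (u,w_1,w_2,v_1,v_2)\mapsto(\bar u,w_2,w_1,\bar v_2,\bar v_1). \tag{10}$$

These send $y$ to $e^{2i\varphi}y$, $y$ and $\bar y$, respectively. We fix a center manifold $\mathcal W$ of class $C^{20}$ that is invariant under all these symmetries.

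### Local Dynamics

Give $u,y\in\mathbb C$ weight three and $w\in\mathbb R^2$ weight one, and put

$$N:=(|u|^2+|y|^2+|w|^6)^{1/2},\qquad O_m:=O(N^{m/3}),\qquad \ell:=\operatorname{Im}(\bar yu^2).$$

By Taylor's theorem, a sufficiently smooth function is $O_m$ exactly if its expansion has no monomial of weight below $m$. Its derivatives in $u$ and $y$ are then $O_{m-3}$, and those in $w$ are $O_{m-1}$.

**Proposition 1.** *There are coordinates $(u,w,y)$ on $\mathcal W$, centered at $Z^\star$, and real numbers $\kappa_1,\kappa_2$ such that $T$ takes the form*

$$\begin{aligned}u^+&=u-y\bar u+\big(2\rho\gamma|w|^6+\rho^{-1}|y|^2+\kappa_1|u|^2\big)u+O_{10},\\ y^+&=y+u^2+\kappa_2|u|^2y+O_{10},\\ w_1^+&=w_1\big(1+\tfrac{3}{2\rho^2}\ell+O_{10}\big),\qquad w_2^+=w_2\big(1-\tfrac{3}{2\rho^2}\ell+O_{10}\big).\end{aligned} \tag{11}$$

The quadratic terms are an Euler step for the equations of second-harmonic generation [18], which conserve $|u|^2+|y|^2$ and $\ell$. The cubic terms thus decide the behaviour. If $\ell/N^3$ stays away from zero, one component of $w$ grows. If it tends to zero, the map turns out to expand volume on average. This leads to the following result.

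**Proposition 2.** *For every sufficiently small open neighbourhood $\mathcal U_0$ of $Z^\star$ in $\mathbb R^{13\times13}$, the points whose orbits stay in $\mathcal U_0$ and converge to $Z^\star$ form a null set.*

## 5 Douglas-Rachford Limit Points

The iterates $X_k$ could still approach $M^\star$ while $Z_k$ tends to another fixed point, or has no limit at all. To treat these cases, let $Z^{\hat y(Z)}$ be the point of the plane $\{Z^y:y\in\mathbb C\}$ nearest to $Z$.

**Lemma 2.** *If $X_k\to M^\star$, then $Z_k-Z^{\hat y(Z_k)}\to0$. Moreover, either $Z_k\to Z^\star$ or $\liminf|\hat y(Z_k)|>0$.*

In the second case, the orbit eventually stays in sets of the form

$$\mathcal U(\delta,\varepsilon):=\{Z\in\Omega:\ |\hat y(Z)|>\delta,\ \|Z-Z^{\hat y(Z)}\|<\varepsilon,\ \|X(Z)-M^\star\|<\varepsilon\}.$$

These sets reach the boundary of $\Omega$, where $T'$ is unbounded.

**Lemma 3.** *For $0<\delta<1$ and all sufficiently small $\varepsilon$, the points whose orbits stay in $\mathcal U(\delta,\varepsilon)$ form a null set.*

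As in proofs that gradient descent avoids saddle points [19], it remains to pull the null sets back. This needs care, because $T'$ is singular everywhere if $\rho=1$.

**Lemma 4.** *Let $\mathcal B$ be a null set from Proposition 2 or Lemma 3, with $\mathcal U_0$ or $\varepsilon$ sufficiently small. Then for almost every $Z_0$, all $Z_k$ lie in $\Omega\setminus\mathcal B$.*

## 6 Example

The numerical example in [1] concerns Hankel matrices, whose rank is the order of a linear system. The following classical property of these matrices is proved in the appendix for completeness.

**Proposition 3.** *The space of $n\times n$ Hankel matrices is clean at each of its elements of rank $r$, for $1\le r<n$.*

By Theorem 2, square Hankel approximation therefore needs no gap. Whenever its relaxation has a solution of rank $r$, non-convex Douglas-Rachford splitting converges locally to an optimal Hankel approximation, for all $\gamma>0$ and $0<\rho<2$.

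## 7 Conclusion

A unique low-rank solution of the optimal convex relaxation does not guarantee that non-convex Douglas-Rachford splitting finds it, even from a set of positive measure. This holds for one structured approximation problem and all fixed parameters. The dual gap of [1] can thus not be dropped in general, although it can be dropped in (1) for clean structures such as square Hankel matrices. Our counterexample is degenerate by design, and we have not determined where its typical orbits go.

## A Appendix

### A.1 Proof to Lemma 1

Let $d_i:=\sigma_i(D^\star)$. The singular values of $Z^\star$ are $(1+\gamma)d_i$ for $i\le r$ and $\gamma d_j$ for $j>r$. As $d_r>0$, we get $Z^\star\in\Omega$ and $X=Y=M^\star$. The middle eigenvalues in (4) are $d_i/((1+\gamma)d_i\mp\gamma d_j)\in(0,1]$.

Thus $R:=(2P-I)(2J-I)$ has norm at most one. The equation $Rz=z$ means $Jz=Pz$. It forces $\|(2J-I)z\|=\|z\|$, so $z\in\ker(I-J)\oplus\ker J$. Hence the fixed space of $R$ is $E$.

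A linear map of norm at most one has the same fixed space as its transpose, so $E^\perp$ is invariant. Finally, (5) gives $\|T'z\|^2\le\|z\|^2-\frac\rho2(1-\frac\rho2)\|z-Rz\|^2$. ∎

### A.2 Proof to Theorem 1

*Item 1.* For $M\in\mathcal S$ we have $\langle H,M\rangle=\langle D^\star,M\rangle\le\|M\|_{1*}$, so the relaxed cost is at least $-\frac12$. Equality holds exactly if $M$ is symmetric positive semidefinite, has trace one and has zero $t$-rows. This is the case for $M^\star\in\mathcal S$. Since $D^\star$ has dual cost $\frac12$, it is optimal as well.

Let $M$ be any solution, and recall that a zero diagonal entry of a semidefinite matrix forces a zero row. The last form in (7) shows that the $s_2$- and $v$-rows vanish. The form $\xi_0s_2-s_1^2$ then removes the $s_1$-row, the form $\xi_0s_1-|w|^2$ removes the $w$-rows, and the form with $t_1$ removes the $u$-rows. Hence $M=M^\star$. The two costs agree up to a constant on matrices of rank at most one, so the solution of (1) is unique too.

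*Item 2.* Take the null set of Proposition 2, and one null set from Lemma 3 for each $\delta=1/2,1/3,\dots$. By Lemma 2, an orbit in $\Omega$ with $X_k\to M^\star$ enters one of these countably many sets. By Lemma 4, almost every orbit stays in $\Omega$ and enters none.

*Item 3.* The matrix $D^\star+\delta M^\star$ is dual feasible and has gap $\delta$. The gradient of the dual cost there is $(1+\delta)M^\star\in\mathcal S$, so it is optimal. ∎

### A.3 Proof to Theorem 2

All estimates are for $Z\to Z^\star$. Split $V=V_1+V_2+V_3$ along $E_1$, $E_2$ and $E^\perp$. Let $\mathcal F$ be the manifold of rank-$r$ elements of $\mathcal S$ near $M^\star$, and let $\hat X$ be its point nearest to $X$. Then $\hat X$ is analytic in $Z$.

The difference $d:=X-\hat X$ is normal to $\mathcal F$ at $\hat X$ and lies within $o(\|d\|)$ of $\mathcal T$. Since $Q$ is injective on $\mathcal T\cap(\mathcal S\cap\mathcal T)^\perp$, cleanness gives $\|d\|=O(\|Qd\|)$. Further, $-Qd=QV=V_2+QV_3$, and $V_2=o(\|d\|)$ because $E_2\perp\mathcal T$. Therefore

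$$\|d\|+\|V_2\|=O(\|V_3\|). \tag{12}$$

Let $\phi(Z):=\frac\gamma2\|\hat X-H\|^2$. The matrix $Z-(1+\gamma)X$ is normal to the rank-$r$ matrices at $X$. Thus each unit tangent vector $e$ of $\mathcal F$ at $\hat X$ satisfies

$$\langle V,e\rangle=\langle X-Z+\gamma H,e\rangle=-\gamma\langle\hat X-H,e\rangle+O(\|d\|).$$

The derivative $\hat X'(Z^\star)$ is $J$ followed by the projection onto $\mathcal S\cap\mathcal T$, so its transpose is the identity on $E_1$. With (12), this yields

$$\nabla\phi=-V_1+O(\|V_3\|)+o(\|V\|).$$

For $0\le\tau\le1$ we have $V(Z+\tau\rho V)=(1-\tau)V+\tau T'(Z^\star)V+o(\|V\|)$. By Lemma 1 and integration along this segment, there is $\beta<1$ such that

$$\begin{aligned}\phi(T(Z))-\phi(Z)&=-\rho\|V_1\|^2+O(\|V_3\|\|V\|)+o(\|V\|^2),\\ \|V_3(T(Z))\|^2&\le\beta\|V_3\|^2+o(\|V\|^2).\end{aligned}$$

For large $K$, the analytic function $\Phi:=\phi-\phi(Z^\star)+K\|V_3\|^2$ therefore satisfies

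$$\Phi(T(Z))\le\Phi(Z)-c\|V\|^2,\qquad\|\nabla\Phi\|\le C\|V\|$$

near $Z^\star$. Moreover $\Phi\ge0$, since $M^\star$ solves (1).

We conclude as in [20]. The Łojasiewicz inequality gives $\Phi^\vartheta\le C\|\nabla\Phi\|$ near $Z^\star$ for some $\vartheta\in(0,1)$. By concavity,

$$\|T(Z)-Z\|\le C\big(\Phi(Z)^{1-\vartheta}-\Phi(T(Z))^{1-\vartheta}\big).$$

An orbit that starts close enough to $Z^\star$ thus stays close and has finite length. At its limit $V=0$, so $X=Y=\hat X$ and $\Phi=0$. Hence this $X$ solves (1). ∎

### A.4 Proof to Proposition 1

*Step 1: coordinates.* Transposition fixes $E$ pointwise, so every $Z\in\mathcal W$ is symmetric. Hence $X=\xi\xi^T$ with $\xi$ near $e_0$ and $Z\xi=(1+\gamma)|\xi|^2\xi$. With $\Lambda:=Q(2X-Z+\gamma D^\star)$, (3) gives

$$Z=\gamma D^\star+X-V-\Lambda. \tag{13}$$

Write $\Lambda=\Gamma(y)+\tilde\Lambda$, where $\tilde\Lambda$ is a combination of the matrices of (7). Let $u,w$ be the corresponding entries of $\xi/\xi_0$.

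At $Z^\star$, the derivative of $(X,\Lambda)$ maps $z_1+z_2\in E_1\oplus E_2$ to $(z_1,-z_2)$. So $x:=(u,w,y)$ is a chart of $\mathcal W$, and it respects (10).

With $K:=\gamma(I-D^\star)+\Lambda$ and $\xi^\circ:=\xi/|\xi|$, the eigenvector equation becomes

$$(V+K)\xi^\circ=\mu\xi^\circ,\qquad\mu:=\gamma(1-|\xi|^2). \tag{14}$$

Let $\eta(u,w)$ be the unit vector in the direction

$$\big(1,\ u,\ w,\ uw_1,\ uw_2,\ |w|^2,\ |w|^4,\ |u|^2-|w|^6,\ |w|^8+|u|^2|w|^2\big),$$

on which the forms (7) vanish. Put $\Pi:=\eta\eta^T$ and $\omega:=1-|w|^2+\frac i2(w_1^2-w_2^2)$. Then

$$\psi(x):=\eta^TK\eta=\operatorname{Re}(\omega\bar yu^2)+\gamma(|u|^2-|w|^6)^2+O_{13}.$$

*Step 2: the residual.* Since $X+V\in\mathcal S$, the forms (7) are $O(\|V\|)$ at $\xi$. Solving successively for $v,s,t$ gives $\xi^\circ=\eta+O(\|V\|)$. By (14), it follows that

$$\mu=\psi+O(\|V\|),\qquad X=\Pi+O(\|V\|)+O_9.$$

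The $v$-, $s$- and $t$-entries of $\tilde\Lambda e_0$ determine $\tilde\Lambda$, and the same holds for vectors near $e_0$. These rows of (14) thus give $\tilde\Lambda=O(\|V\|)+O_6$.

Let $\partial_u,\partial_w,\partial_y$ denote derivatives in the real components. For $\partial\in\{\partial_u,\partial_w\}$ we have $\partial\eta^T\eta=0$ and $2\,\partial\eta^TK\eta=\partial\psi$, because the forms (7) vanish identically on $\eta$. Also,

$$K\partial_u\eta=O(\|V\|)+O_3,\qquad K\partial_w\eta=O(\|V\|)+O_5.$$

Multiplying (14) by $2\,\partial\eta^T$ gives the first two relations below. The third follows from $\langle X+V,\partial_y\Gamma\rangle=0$.

$$\begin{aligned}\langle V,\partial_u\Pi\rangle&=-\partial_u\psi+O(\|V\|^2)+\|V\|O_3,\\ \langle V,\partial_w\Pi\rangle&=-\partial_w\psi+O(\|V\|^2)+\|V\|O_5,\\ \langle V,\partial_y\Gamma\rangle&=-\partial_y\psi+O(\|V\|^2)+\|V\|O_3+O_{15}.\end{aligned} \tag{15}$$

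At $x=0$, the six matrices paired with $V$ form a basis of $E$. As $\rho V$ is a chord of $\mathcal W$, its distance from $E$ is $o(\|V\|)$. Therefore

$$\|V\|=O(|\nabla\psi|)+O_{15}=O(|u|^2+|u||y|)+O_9. \tag{16}$$

In particular, $V=O_6$ and $W:=X-\Pi-V-\tilde\Lambda=O_6$.

*Step 3: the increments of $u$ and $y$.* Let $\Delta$ denote the change in one iteration. Then $\Delta x=O(\|V\|)$, and by (13),

$$\rho V=\Delta\Pi-\Gamma(\Delta y)+\Delta W,\qquad\Delta W=\|V\|O_3. \tag{17}$$

Differentiating $\eta$ gives the following $2\times2$ blocks of inner products:

$$\begin{gathered}\langle\partial_u\Pi,\partial_u\Pi\rangle=2I+O_4,\qquad\langle\partial_w\Pi,\partial_w\Pi\rangle=2I+O_2,\qquad\langle\partial_y\Gamma,\partial_y\Gamma\rangle=3I,\\ \langle\partial_u\Pi,\partial_w\Pi\rangle=O_6,\qquad\langle\partial_y\Gamma,\partial_u\Pi\rangle=O_3,\qquad\langle\partial_y\Gamma,\partial_w\Pi\rangle=O_5.\end{gathered}$$

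In the first and fourth blocks, the leading contributions of $v$ and of the normalization cancel. Inserting (17) into (15) yields

$$\Delta u=-\rho\bar\omega y\bar u-2\rho\gamma(|u|^2-|w|^6)u+R_u,\qquad\Delta y=\tfrac\rho3\omega u^2+R_y .$$

By (16), the remainders are $O\big(N(|u|^2+|u||y|)\big)+O_{10}$.

The remainders are smooth and respect (10). They are even in $w$, so their monomials of weight nine are linear or cubic in $(u,y)$. The bound excludes the linear ones. The rotations leave only $|u|^2u,\ |y|^2u$ in $R_u$ and $|u|^2y,\ |y|^2y$ in $R_y$, and the bound excludes $|y|^2y$. The last symmetry in (10) makes the coefficients real.

*Step 4: the increment of $w$.* Put $m_j:=\langle W,\partial_{w_j}\Pi\rangle=O_6$. Then $\langle\Delta W,\partial_{w_j}\Pi\rangle=\Delta m_j+O_{12}$, so (15) and (17) give

$$(2I+O_2)\Delta w+\Delta m=-\rho\nabla_w\psi+O_{11}.$$

As $\Delta m=O_9$, we first get $\Delta w=O_9$. Taking the upper sign for $j=1$, we then have

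$$2\Delta w_j+\Delta m_j=\rho w_j\big(2\operatorname{Re}(\bar yu^2)\pm\ell\big)+O_{11}.$$

Moreover, $\Delta(w_j|u|^2)=-2\rho w_j\operatorname{Re}(\bar yu^2)+O_{12}$. We now replace $u$, $y$ and $w_j$ by

$$\rho|\omega|u/\sqrt3,\qquad\rho\bar\omega y,\qquad w_j+\tfrac12(m_j+w_j|u|^2).$$

The remainder $O_{11}$ in the new $\Delta w_j$ is odd in $w_j$, so it equals $w_jO_{10}$. This proves (11), except that the coefficient of $|y|^2u$ is so far an unknown real number $\kappa$.

*Step 5: the coefficient $\kappa$.* The fixed point $Z^y$ has the new coordinates $(0,0,\rho y)$. There the Jacobian of the reduced map has trace $6+2\kappa\rho^2|y|^2+o(|y|^2)$. Its eigenvalues are the six eigenvalues of $T'(Z^y)$ near one. By (9), they sum to $6+2\rho|y|^2+O(|y|^4)$. Hence $\kappa=1/\rho$. ∎

### A.5 Proof to Proposition 2

Let $g$ be the map (11), restricted to a small ball on which it is injective.

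*Step 1: two growth rates.* Put $\theta:=4\rho\gamma|w|^6+(2/\rho-1)|y|^2$. Multiplying out (11) gives

$$\ell^+=\big(1+\theta+O(|u|^2)\big)\ell+O_{16},\qquad N^+=\big(1+O(|u|^2)+O_7\big)N.$$

To compute $\det g'$, conjugate $g'$ by the scaling of $(u,y)$ with $N$ and of $w$ with $N^{1/3}$. The $w$-rows of $g'-I$ then are $O_9$. In the $(u,y)$-block, the derivative $L$ of the quadratic terms has trace zero, and $\operatorname{trace}L^2=2|y|^2-8|u|^2$. The derivative of the terms of weight nine has trace $4\rho\gamma|w|^6+2\rho^{-1}|y|^2+O(|u|^2)$.

With $\nu:=\ell/N^3\in[-1,1]$, we obtain

$$\nu^+=\big(1+\theta+O(|u|^2)\big)\nu+O_7,\qquad\det g'=1+\theta+O(|u|^2)+O_7. \tag{18}$$

Both $\det g'$ and the factor of $\nu$ are $1+O(N^2)$. Because $\rho<2$, both are at least $1+cN^2-C|u|^2$. We fix these $c$ and $C$, and put $\tau_0:=(3C+3)/c$.

*Step 2: averaging.* The flow

$$\dot u=-y\bar u,\qquad\dot y=u^2 \tag{19}$$

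preserves the closed unit ball of $\mathbb C^2$. If a solution starts in this ball with $\ell=0$, a rotation makes $u$ and $y$ real. Then $\int_0^{\tau_0}|u|^2=y(\tau_0)-y(0)\le2$. By compactness there is $\nu_0>0$ such that $\int_0^{\tau_0}|u|^2\le3$ whenever $|\ell|\le\nu_0$ initially.

Consider an orbit of $g$ that converges to zero and starts with $w_1w_2\ne0$. By (11), $w_1w_2$ stays non-zero. Divide the orbit into consecutive blocks, where a block that starts with $N=h$ has $\lceil\tau_0/h\rceil$ steps. Within a block:

- $N=h(1+O(h))$, and $\nu$ changes by $O(h)$;
- all partial products of $\det g'$ are $1+O(h)$;
- $(u,y)/h$ follows Euler's method for (19), with step $h$ and local error $O(h^2)$.

If a block starts with $|\nu|\le\nu_0$, the convergence of Euler's method gives

$$\sum_{\text{block}}(cN^2-C|u|^2)\ge h\,(c\tau_0-3C-o(1))=h\,(3-o(1)).$$

For every sufficiently late block of this kind, the product of $\det g'$ is therefore at least one, and (18) yields

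$$|\nu_{\rm end}|\ge(1+2h)|\nu_{\rm start}|-O(h^{4/3}). \tag{20}$$

*Step 3: convergent orbits of $g$ form a null set.* Suppose that $\nu_k\not\to0$, and choose $0<\delta<\nu_0/2$ below $\limsup|\nu_k|$. Arbitrarily late blocks start with $|\nu|\ge\delta$. A sufficiently late such block also ends with $|\nu|\ge\delta$. This follows from (20) if $|\nu|\le\nu_0$, and from the bound $O(h)$ on the change otherwise.

So eventually $|\nu_k|\ge\delta/2$, with constant sign. Then $\ell$ dominates the terms $O_{10}$ in the last line of (11), and one of $|w_1|,|w_2|$ eventually increases. This contradicts convergence to zero.

Hence $\nu_k\to0$, and Step 2 shows that $\inf_k\det(g^k)'>0$ at the initial point. Suppose that such initial points had positive measure. By Egorov's theorem, there would be a set $B$ of positive measure on which $g^k\to0$ uniformly and all $\det(g^k)'$ exceed a fixed positive number. Since $g^k$ is injective, the volume of $g^k(B)$ would be bounded away from zero and also tend to zero. This is impossible.

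*Step 4: the full space.* We use the usual asymptotic phase construction. Let $x\in E$ and $z\in E^\perp$ be coordinates with $\mathcal W=\{z=0\}$, and again write $g$ for the restriction of $T$. Then

$$T(x,z)=\big(g(x)+A(x,z)z,\ B(x,z)z\big),\qquad A(0)=0,\quad\|B(0)\|<\beta<1 .$$

Choose $\lambda>1$ with $\beta\lambda^3<1$. After a cut-off outside a small ball, $g$ is a diffeomorphism of $E$, the norms of $T'$, $g'$ and $(g^{-1})'$ are at most $\lambda$, and $\|B\|\le\beta$.

Consider the iterates $(x_k,z_k)$ as functions of an initial point with $\|z\|\le1$. We have $\|z_k\|\le\beta^k$ and $\|z_{k+1}'\|\le\beta\|z_k'\|+C\beta^k\lambda^k$. Thus $z_k$ and $x_{k+1}-g(x_k)$ are $O(\beta^k)$, and their derivatives are $O(\beta^k\lambda^k)$. The second derivative of $g^{-k}$ is $O(\lambda^{2k})$. Consecutive maps $\pi_k:=g^{-k}(x_k)$ therefore differ by $O(\beta^k\lambda^{3k})$ in the $C^1$ norm.

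Their limit $\pi$ satisfies $\pi\circ T=g\circ\pi$ and $\pi(x,0)=x$. So $\pi$ is a submersion near $Z^\star$. It maps the set in the proposition into the null set of Step 3, which proves the claim. ∎

### A.6 Proof to Lemma 2

The sequence $Z_k$ is bounded, because $\sigma_1(Z_k)=(1+\gamma)\|X_k\|$. By (3),

$$PZ_{k+1}=(1-\rho)PZ_k+\rho(PX_k+\gamma H),$$

so $PZ_k\to PZ^\star$. Each cluster point is thus $Z^\star-\Lambda$ with $\Lambda\in\mathcal S^\perp$, and has $(1+\gamma)M^\star$ as a best rank-one approximation. This forces $\Lambda e_0=0$, so $\Lambda=\Gamma(y)$ for some $y$. The first claim follows.

Put $y_k:=\hat y(Z_k)$. By (3), $y_{k+1}-y_k$ is a linear function of the $(u,v)$-block of $X_k$, and so it tends to zero. If the second claim fails, then $y_k$ crosses the annulus $\delta\le|y|\le2\delta$ infinitely often, for every small $\delta>0$.

Call a matrix odd if it changes sign under conjugation by $(u,v)\mapsto-(u,v)$. Let $G_k$ be the odd part of $Z_k$, so that $G_k\to0$. While $y_k$ is in the annulus, this symmetry gives

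$$G_{k+1}=T'(Z^{y_k})G_k+o(\|G_k\|).$$

For small $\delta$, Lemma 1 and (9) show that $T'(Z^y)$ expands $F_y$ and strictly contracts its orthogonal complement among the odd matrices. Hence

$$L_k:=2\langle G_k,F_{y_k}\rangle^2-\|G_k\|^2$$

increases by at least $c\|G_k\|^2$ in each late step in the annulus.

On the other hand, a rank-one matrix satisfies $X_{ij}=X_{i0}X_{0j}/X_{00}$, and the odd part of $X_k$ is $O(\|G_k\|)$. So $|y_{k+1}-y_k|\le C\|G_k\|^2$. Since $L_k\to0$, the distance travelled during a crossing tends to zero. This is a contradiction. ∎

### A.7 Proof to Lemma 3

Constants may depend on $\delta$. Let $Z\in\mathcal U(\delta/2,10\varepsilon)$ and $y:=\hat y(Z)$. The spectrum of $Z^y$ gives

$$\sigma_1(Z)=1+\gamma+O(\varepsilon),\qquad\sigma_2(Z)=\gamma+|y|+O(\varepsilon),\qquad\sigma_2(Z)-\sigma_3(Z)\ge c .$$

Hence $\operatorname{svd}_2(Z)=\operatorname{svd}_2(Z^y)+O(\varepsilon)$, while $\operatorname{svd}_1(Z)=(1+\gamma)M^\star+O(\varepsilon)$. By (4), the largest eigenvalue of $J$ is

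$$p=\frac{\sigma_1}{(1+\gamma)(\sigma_1-\sigma_2)}\ge1+c,$$

with unit eigenvector $F_y+O(\varepsilon)$. The other eigenvalues are non-negative, bounded and at most $p-c$. Since $F_y\in\mathcal S$, (5) yields

$$T'(Z)=(1-\rho+\rho p)\big(\langle F_y,\cdot\rangle F_y+B+O(\varepsilon)\big). \tag{21}$$

Here $B$ vanishes on $F_y$ and maps into $F_y^\perp$, and $\|B\|\le\beta<1$ uniformly.

Let $Z\ne\tilde Z$ have orbits in $\mathcal U(\delta,\varepsilon)$, and suppose that $d:=\tilde Z-Z$ satisfies

$$|\langle d,F_{\hat y(Z)}\rangle|\ge\|d\|/\sqrt2. \tag{22}$$

Each $F_y$ is orthogonal to the plane of the matrices $Z^{y}$, so $\|d\|<3\varepsilon$.

We claim that the segment $Z(\tau):=Z+\tau d$, $0\le\tau\le1$, lies in $\mathcal U(\delta/2,10\varepsilon)$. Only the condition on $X$ and membership in $\Omega$ need a proof. As a metric projection, $\operatorname{svd}_1$ is monotone. On any initial piece of the segment that lies in this set, we therefore have

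$$\tfrac14\|d\|^2\int_0^\tau p\ \le\ \langle X(Z(\tau))-X(Z),d\rangle\ \le\ \langle X(\tilde Z)-X(Z),d\rangle\ \le\ 2\varepsilon\|d\|.$$

Thus $X$ moves by at most $\|d\|\int p\le8\varepsilon$. The piece cannot end outside $\Omega$ either, because $\sigma_1-\sigma_2$ is Lipschitz and $\int p$ would diverge. This proves the claim.

Now integrate (21) along the segment and use $\hat y(T(Z))=\hat y(Z)+O(\varepsilon)$. For small $\varepsilon$, the pair $T(Z),T(\tilde Z)$ satisfies (22) again, and the left-hand side has grown by a factor of at least $1+c$. Repeating this contradicts the bound $3\varepsilon$.

So no two points of the set in the lemma satisfy (22). Locally, this Borel set therefore meets each line of a fixed direction at most once. It is null by Fubini's theorem. ∎

### A.8 Proof to Lemma 4

An analytic map on a connected manifold that is a submersion at one point is a submersion almost everywhere. Preimages of null sets under it are then null.

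*Step 1: connectedness.* Fix a matrix $A$ and a unit vector $b$. We claim that the vectors $a$ with $Z=A+ab^T\notin\Omega$ form a set of codimension at least two. We have

$$ZZ^T=G+zz^T,\qquad G:=A(I-bb^T)A^T,\quad z:=Ab+a.$$

If the largest eigenvalue of $ZZ^T$ is multiple, then by interlacing it equals the largest eigenvalue $\lambda$ of $G$. This forces $z\perp\ker(\lambda I-G)$. If that kernel is only one-dimensional, it also forces $z^T(\lambda I-G)^\dagger z=1$. The claim follows.

Let $\Sigma$ be the connected manifold of pairs $(X,\Lambda)$ with $\operatorname{rank}(X)=1$ and $\Lambda\in\mathcal S^\perp$. Define

$$T_1(Z):=\big(X(Z),\,Q(2X(Z)-Z+\gamma D^\star)\big),\qquad T_2(X,\Lambda):=\gamma D^\star+X-\Lambda .$$

By the claim, the complements of $\Omega$ and of $T_2^{-1}(\Omega)\subset\Sigma$ are semialgebraic of codimension at least two. So both sets are connected and have full measure.

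*Step 2: $\rho\ne1$.* It suffices to show that $\det T'\not\equiv0$. By (5), $(2P-I)T'=L+\rho J$, where $L:=(1-\rho)P-Q$ is invertible.

Fix the singular vectors of $Z$ and take the singular values $1,\tau,\dots,\tau$. By (4), $\det(L+\rho J)$ is a rational function of $\tau$. With $U:=a_1b_1^T$, its limit as $\tau\to\infty$ is

$$\det L\cdot\Big(1+\frac{\rho}{1+\gamma}\Big(\frac{2-\rho}{1-\rho}\|PU\|^2-1\Big)\Big).$$

This is non-zero for some $U$, since $\|PU\|$ is not constant on the rank-one matrices of norm one.

*Step 3: $\rho=1$.* Now $T=T_2\circ T_1$. The ten forms (6) and (7) remain linearly independent on $\{\xi_0=0\}$. Hence $\mathcal S^\perp\cap\operatorname{range}J=\{0\}$ whenever $X$ is near $M^\star$. At such points $Q(\ker J)=\mathcal S^\perp$, so $T_1$ is a submersion. For the same reason, $T_2$ is an immersion there.

With $R$ as in A.1, the kernel of $T'(Z^\star)=\frac12(I+R)$ is the fixed space of $-R$. It is thus orthogonal to the range of $T'(Z^\star)$, which is the range of $T_2'$. So $T_1\circ T_2$ is a local diffeomorphism at $(M^\star,0)$. By Step 1, preimages of null sets under $T_1$ and under $T_1\circ T_2$ are null.

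Let $\mathcal U$ be the open set used to define $\mathcal B$. The future of an orbit depends only on $T_1(Z)$, so $\mathcal B=\mathcal U\cap T_1^{-1}(T_1(\mathcal B))$. Since $T_1$ is a submersion on $\mathcal U$, Fubini's theorem shows that $T_1(\mathcal B)$ is null.

For almost every $Z_0$, the points $T_1(Z_k)=(T_1\circ T_2)^k(T_1(Z_0))$ therefore stay in $T_2^{-1}(\Omega)$ and avoid $T_1(\mathcal B)$. ∎

### A.9 Proof to Proposition 3

Identify $\mathbb R^n$ with the binary forms of degree $n-1$, or equivalently with the polynomials of degree less than $n$. Hankel matrices are the bilinear forms that depend only on the product of their arguments. Invertible linear substitutions of the two variables thus preserve both the structure and the rank.

Let $M$ be Hankel of rank $r$. The Wronskian of a basis of $\ker M$ is non-zero at some point, which we move to infinity. Then $\ker M$ contains no non-zero polynomial of degree less than $r$. As $M$ is symmetric, its leading $r\times r$ block is invertible.

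Near $M$, the rank-$r$ matrices are the zeros of the Schur complement of this block. For a Hankel matrix $(h_{i+j})_{i,j=0}^{n-1}$, the $(i,j)$ entry of the Schur complement is $h_{i+j}$ minus an analytic function of earlier entries. Hence the rank-$r$ Hankel matrices lie in an analytic graph over $h_0,\dots,h_{2r-1}$, and $\dim(\mathcal S\cap\mathcal T)\le2r$.

Conversely, all nearby values $h_0,\dots,h_{2r-1}$ determine a linear recurrence of order $r$, whose continuation is a Hankel matrix of rank $r$. So these matrices fill the graph. Its tangent space has dimension $2r$ and lies in $\mathcal S\cap\mathcal T$, so the two are equal. ∎
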